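# A Necessary and Sufficient Condition for Completeness in Additive Instrumental Models with Regular Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a regressor $X=\nu(Z)+\varepsilon$, where $\varepsilon$ is independent of $Z$ and $\nu(Z)$ has a positive density. Each complex zero of the Laplace transform of $\varepsilon$ yields an exponential function of $X$ with zero mean given $Z$. Suppose that $X$ is scalar and that each tail of its density is log-concave or log-convex up to constants, under mild growth and positivity conditions. We show that, for $1<p<\infty$, $X$ is $L^p$-complete exactly when none of these exponentials has a finite $p$-th moment. Nothing else is required of the error. In any dimension, we find the critical exponent $p$ for a class of asymptotically log-concave densities, and show that completeness and bounded completeness coincide for a class of subexponential tails. Counterexamples show that the criterion can fail without a tail condition, and at the critical exponent in dimension two.

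**Keywords:** completeness, instrumental variables, location families, Tauberian theorems.

## 1 Introduction

Given random vectors $X$ and $Z$ and $1\le p<\infty$, we call $X$ *$L^p$-complete* for $Z$ when

$$\mathbb E[h(X)|Z]=0\ \text{ a.s.}\quad\Longrightarrow\quad h(X)=0\ \text{ a.s.}\tag{1.1}$$

for every $h$ with $\mathbb E|h(X)|^p<\infty$. Completeness is the case $p=1$, and bounded completeness restricts (1.1) to bounded $h$. Such conditions identify nonparametric instrumental regressions (Newey and Powell, 2003). The case $p=2$ is the one needed for a regression function with finite variance.

D'Haultfoeuille (2006, theorem 2.3; see also 2011) studies (1.1) for an additive first stage with large support, building on Mattner (1992, 1993). He obtains bounded completeness when the characteristic function of the error has no real zero. He obtains completeness if, in addition, the error is Gaussian, or has a density that varies at most polynomially under shifts and a characteristic function that is smooth outside a finite set. Complex zeros give his negative result. Errors with exponential, Weibull or lognormal tails fall outside the completeness result, and no converse to the negative result is given. Andrews (2017) and Hu and Shiu (2018) provide other sufficient conditions, and Hu and Shiu (2021) base a test on real zeros.

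This paper proves the converse. For a scalar regressor with regular tails, in the sense of section 2.1, and for $1<p<\infty$, exponential functions are the only obstacle to (1.1). The two tails may be of different kinds, ranging from polynomial to lighter than Gaussian. The tail condition bears on the observed marginal distribution of $X$, and the error need not have a density.

The closest mathematical results are weighted Tauberian theorems. For non-quasianalytic weights, the absence of real zeros suffices (Beurling, 1938; Berger et al., 2024, theorem 4.1). Grzywny and Kwaśnicki (2023) allow all integrable $h$ for kernels with power-type tails. For exponential and nearly exponential weights, zeros are not the only obstacle, because a transform may also decay too fast at infinity (Nyman, 1950; Korenblum, 1958; Vretblad, 1973). For faster growth there is no convolution algebra to work in (see Domar, 1981). We use the fact that the error cannot have heavier tails than $X$, whereas $h$ grows on average at most like $f_X^{-1/p}$. The margin between the exponents $1$ and $1/p$ removes the obstacle at infinity in all these regimes.

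Section two states the results, section three applies them to instrumental regression, and section four contains the proofs.

## 2 Main results

The first stage of D'Haultfoeuille (2006) is $\mu_1(X)=\nu_1(Z)+\varepsilon$, with $\mu_1$ one-to-one. We condition on the exogenous covariates and rename $\mu_1(X)$ as $X$, which does not affect completeness. With $V=\nu_1(Z)$, the model is

$$X=V+\varepsilon\in\mathbb R^d.\tag{2.1}$$

**B1.** $\varepsilon$ is independent of $Z$, and $V$ has an almost everywhere positive density.

**B2.** The density $f_X$ is bounded away from zero on compact sets.

B1 corresponds to his assumptions A2–A3, as they are used in his proof. B2 follows from B1 when $\varepsilon$ has a density (his A4), since $f_X$ is then positive and lower semicontinuous.

Let $M(z)=\mathbb Ee^{z'\varepsilon}$ and, for a random vector $Y$, let $\mathcal S_p(Y)=\{z\in\mathbb C^d:\mathbb E|e^{z'Y}|^p<\infty\}$. The function $M$ is defined on $\mathcal S_p(X)$. Our criterion is

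$$M(z)\ne0\quad\text{for all }z\in\mathcal S_p(X).\tag{$N_p$}$$

It is necessary for $L^p$-completeness. Indeed, $\mathbb E[e^{z'X}|Z]=e^{z'V}M(z)$, and one may take real and imaginary parts. This is the argument of Mattner (1993).

### 2.1 Scalar regressor

A real variable $Y$ has *regular tails* if $\mathbb E|Y|^\delta<\infty$ for some $\delta>0$ and $Y$ has a density satisfying

$$\log f_Y(\pm x)=-\phi_\pm(x)+O(1)\qquad(x\to+\infty),$$

where each of $\phi_+,\phi_-$ is convex or concave and $\phi_\pm(2x)=O(\phi_\pm(x))$. This covers power and lognormal tails, tails $x^ae^{-bx^\rho}$ for every $\rho>0$, and intermediate cases such as $e^{-x/\log x}$ and $e^{-x\log x}$.

**Theorem 2.1** *Suppose that (2.1) and B1–B2 hold, $d=1$ and $1<p<\infty$.*

*1) If $X$ has regular tails, it is $L^p$-complete for $Z$ if and only if $(N_p)$ holds.*

*2) If $\varepsilon$ has regular tails, $X$ is $L^p$-complete for every instrument satisfying B1 if and only if $M$ has no zero in $\mathcal S_p(\varepsilon)$.*

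As an example, let $\varepsilon$ have density proportional to $e^{-y}$ on $[0,1]$. The zeros of $M$ are $1+2\pi ik$, $k\in\mathbb Z\setminus\{0\}$, so $X$ is always bounded complete. For $p>1$, the answer depends on the instrument.

- If $V$ is Gaussian, $X$ is never $L^p$-complete.
- If $f_V(v)\propto e^{-\alpha|v|}$, it is $L^p$-complete exactly when $p\ge\alpha$.
- If $f_V(v)\propto e^{-\alpha|v|}(1+|v|)^{-2}$, it is $L^p$-complete exactly when $p>\alpha$.

### 2.2 Several regressors

Call $\phi:\mathbb R^d\to[0,\infty)$ *moderate* if it is convex, vanishes at $0$, tends to infinity at infinity, and satisfies $\phi(2x)\le C(1+\phi(x))$. We consider two kinds of tails.

**B3.** For some moderate $\phi$, $-\log f_X(x)/\phi(x)\to1$ as $|x|\to\infty$.

**B4.** There is an integrable $w(x)=w_0(|x|)$, with $w_0$ positive, bounded and nonincreasing, such that
$$\mathbb P(|\varepsilon-x|\le1)\le Cw(x)\le C'f_X(x).$$
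Moreover $w_0(r)\le Cw_0(r+1)$, $\int_1^\infty r^{-2}|\log w_0(r)|dr<\infty$, and $w^R=w1_{\{|x|>R\}}$ satisfies $\sup_x(w^R*w^R)(x)/w(x)\to0$ as $R\to\infty$.

Weights allowed in B4 include $(1+|x|)^{-a}$ with $a>d$, $e^{-\log^2(1+|x|)}$, and $e^{-|x|^\rho}$ with $0<\rho<1$. B4 holds if either $f_X$ or $f_\varepsilon$ lies between two positive multiples of such a weight.

**Theorem 2.2** *Suppose that (2.1) and B1–B2 hold.*

*1) Assume B3. Let $p^*$ be the supremum of the $r\ge1$ for which $(N_r)$ fails, with $p^*=1$ if there is none. Then $X$ is $L^p$-complete for $p>p^*$, and is not for $1\le p<p^*$.*

*2) Assume B3 with $\phi(x)/|x|\to\infty$, and $\mathbb Ee^{\beta\phi(\varepsilon)}<\infty$ for some $\beta>1$. Then $X$ is complete if and only if $M$ has no zero in $\mathbb C^d$.*

*3) Assume B4. Then completeness and bounded completeness are both equivalent to the absence of real zeros of the characteristic function of $\varepsilon$.*

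Part 3 needs neither a polynomial bound nor smoothness of the characteristic function. For power tails it is close to section 5.5 of Grzywny and Kwaśnicki (2023). It shows that, in the example above, $X$ is complete when $V$ has a Student distribution. Hence the incompleteness asserted for light-tailed errors under A7 ii) in D'Haultfoeuille (2006) requires a moment condition on $X$.

### 2.3 Limits of the criterion

**Proposition 2.3**

*1) Let $d=1$. For every $V$ with a positive density, there is an independent error with a density such that $(N_1)$ holds but $X$ is not $L^p$-complete for any $p<\infty$.*

*2) Let $d=2$ and $p>1$. There is a model satisfying B1–B3 and $(N_p)$ in which $X$ is not $L^p$-complete.*

Thus some tail condition is needed, and $(N_p)$ does not decide the case $p=p^*$ in dimension two. For $p=1$ we have only parts 2 and 3 of theorem 2.2. These complement the completeness result of D'Haultfoeuille (2006) but do not contain all its cases.

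## 3 Implications for the nonparametric instrumental regression

Add to (2.1) the equation

$$Y=g(X)+U,\qquad\mathbb E[U|Z]=0.\tag{3.1}$$

Propositions 3.1 and 3.2 of D'Haultfoeuille (2006) identify $g$ globally when $g$ or its derivative is known to be bounded. With regular tails, we can say exactly when a finite variance is enough.

**Proposition 3.1** *Suppose that (2.1), (3.1) and B1–B2 hold, that $X$ is scalar with regular tails, and that $\mathbb Eg(X)^2<\infty$. Then $g$ is identified among square integrable functions of $X$ if and only if $(N_2)$ holds. In particular, it is identified if $\mathbb Ee^{zX}\neq0$ on $\mathcal S_2(X)$.*

The last condition involves only the marginal law of $X$. It extends to complex zeros an observation of Hu and Shiu (2021). If $X$ is Student, logistic or Laplace, for instance, $g$ is identified for every decomposition (2.1) satisfying B1.

## 4 Proofs

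We write $z=s+it$, $q=p/(p-1)$, $\mu$ for the law of $\varepsilon$, and $h\star\nu(v)=\int h(v+y)\nu(dy)$. The positive constants $c,C$ may change from line to line. By B1, the left side of (1.1) means that $h\star\mu=0$ almost everywhere.

### 4.1 Two lemmas

A moderate $\phi$ satisfies $\phi(x)\ge c|x|-C$. If $0<\theta<\beta$, then for all small $\gamma\ge0$, locally uniformly in $v$,

$$\theta\phi((1+\gamma)x+v)\le\beta\phi(x)+C_v.\tag{4.1}$$

To see this, apply convexity to $(1+\gamma)x+v=(1-2\gamma)x+\gamma(3x)+\gamma(v/\gamma)$. For $\gamma=0$, use also that $\phi$ increases along rays.

The first lemma uses fractional powers of a zero-free function, a device from the theory of weak invertibility (Shapiro, 1964).

**Lemma 4.1** *Let $\phi$ be moderate and let $\nu$ be a complex measure with $\int e^\phi d|\nu|<\infty$. Suppose that $L(z)=\int e^{z'y}\nu(dy)\neq0$ whenever $\sup_x(s'x-\phi(x))<\infty$. If $\int|h|e^{-\theta\phi}<\infty$ for some $\theta\in(0,1)$ and $h\star\nu=0$ a.e., then $h=0$ a.e.*

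*Proof.* We show that $h$ is also annihilated by $y^\alpha\nu(dy)$ for every multi-index $\alpha$.

Fix $\beta\in(\theta,1)$ and put $\kappa(s)=\sup_x(s'x-\beta\phi(x))$. Let $\mathcal T$ be the tube over the interior of $\{\kappa<\infty\}$. It is convex and contains $i\mathbb R^d$. For small $r>0$ we have $r|y|\le(1-\beta)\phi(y)+C$. After rescaling $\nu$, it follows that $0<|L|\le e^{\kappa(s)}$ on the ball of radius $r$ around any $z\in\mathcal T$.

Put $\ell(z)=\kappa(s)-\log|L(z)|\ge0$. The Borel–Carathéodory and Cauchy inequalities bound each derivative of $\log L$ at $z$ by a constant times $\ell(z)$. Hence $|\partial^\alpha L/L|\le C(1+\ell)^{|\alpha|}$. For $0<\eta\le2$, the analytic function $T_\eta=L^{\eta-1}\partial^\alpha L$ therefore satisfies

$$|T_\eta(z)|\le Ce^{\eta\kappa(s)}(1+\ell)^{|\alpha|}e^{-\eta\ell}\le C\eta^{-|\alpha|}e^{\eta\kappa(s)}.$$

Let $\chi$ be smooth and supported in the unit ball. Its Laplace transform satisfies $|\hat\chi(z)|\le Ce^{|s|}(1+|t|)^{-d-1}$. By Cauchy's theorem,

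$$\tau_\eta(x)=(2\pi)^{-d}\int T_\eta(z)\hat\chi(z)e^{-z'x}dt$$

does not depend on $s$. Since $\phi$ is finite, $\kappa(s)/|s|\to\infty$. Optimizing over $s$ thus gives, for any $b>\eta$,

$$|\tau_\eta(x)|\le C\exp(-\beta b\,\phi(x/b)),\tag{4.2}$$

locally uniformly in $\eta\in(0,b)$.

Take $\gamma\in(0,1)$ as in (4.1) and put $D(x)=e^{-\beta\phi(x/(1+\gamma))}$. Then $h(v+\cdot)D$ is integrable for every $v$. For $0<\eta\le\gamma/2$, use (4.2) with $b=\gamma$ and the convexity bound
$$\phi(x/(1+\gamma))\le\phi(y)+\gamma\phi((x-y)/\gamma).$$
They give $|\tau_\eta|*|\nu|\le C_\eta D$. Since $\tau_{1+\eta}=\tau_\eta*\nu$, Fubini's theorem yields $h\star\tau_{1+\eta}=0$.

By (4.2) with $b=1+\gamma$, we have $|\tau_{1+\eta}|\le CD$ uniformly in these $\eta$. Also $\tau_{1+\eta}\to\tau_1=(y^\alpha\nu)*\chi$ pointwise as $\eta\to0$. By dominated convergence,

$$\int(h\star\chi)(v+y)\,y^\alpha\,\nu(dy)=0\qquad\text{for all }v,\alpha.$$

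By (4.1), $|(h\star\chi)(v+y)|\le C_ve^{\beta\phi(y)}$. The measure $(h\star\chi)(v+y)\nu(dy)$ thus has an exponential moment, and all its moments vanish, so it is zero. As $h\star\chi$ is continuous, $\nu\ne0$ and $v$ is arbitrary, $h\star\chi=0$. This holds for every $\chi$, so $h=0$. ∎

**Lemma 4.2** *There is an absolute constant $C_H\geq1$ with the following property. Let $F$ be analytic with $|F|\le1$ in an open vertical strip of width $b$. Let $z_0$ lie on its middle line, and let $\Delta\ge0$. Then*
$$\log|F|\ge C_He^{\pi\Delta/b}\log|F(z_0)|$$
*on some horizontal cross-section at a height in $[\operatorname{Im}z_0+\Delta,\operatorname{Im}z_0+\Delta+b]$.*

*Proof.* We may assume $0<|F(z_0)|<1$. Map the strip onto the right half-plane, sending $z_0$ to $1$ and these cross-sections to the semicircles of radii $r\in[\rho,e^\pi\rho]$, where $\rho=e^{\pi\Delta/b}$.

Suppose that they all meet the open set $\{\log|F|<-\ell\}$. By compactness, this set contains a finite union $E$ of radial segments such that $E^*=\{|z|:z\in E\}$ covers $[\rho,e^\pi\rho]$. Hall's lemma (Duren, 1970, chapter 12) states that the harmonic measure of $E$ at $1$, in the half-plane minus $E$, is at least $c\int_{E^*}(1+r^2)^{-1}dr$, with $c$ absolute. Hence $\log|F(z_0)|\le-c\ell/\rho$. This fails for $\ell=2\rho|\log|F(z_0)||/c$. ∎

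### 4.2 Theorem 2.1

Necessity in part 1 was shown in section 2. In part 2, take $V$ Gaussian, so that $\mathcal S_p(X)=\mathcal S_p(\varepsilon)$. For sufficiency we use the transform of Carleman (1944), continued analytically in the manner of Domar (1975).

**Step 1: reduction.** Take the functions $\phi_\pm$ of $X$ in part 1, and those of $\varepsilon$ evaluated at $x-1$ in part 2. Replace them by tangents on a bounded interval and add constants, so that they increase on $[0,\infty)$ and vanish at $0$. Put $\phi(\pm x)=\phi_\pm(x)$ and $w=e^{-\phi}$. Then

$$\mu([x-1,x+1])\le Cw(x)\le C'f_X(x).\tag{4.3}$$

For large positive $x$, restricting to the event $1<V<2$ gives the first inequality in part 1 and the second in part 2. The other one follows from the choice of $w$. Negative $x$ is symmetric, and B2 handles bounded $x$. The moment condition gives $w(x)\le C|x|^{-1-\delta}$, so $\int w^{1-c}<\infty$ for small $c$.

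We may thus assume that $h\in L^p(w)$, that $h\star\mu=0$, and that

$$M(z)\neq0\quad\text{whenever }e^{zx}\in L^p(w).\tag{4.4}$$

We must show that $h=0$. Let $\alpha_\pm=\lim\phi_\pm'$, with right derivatives. Call a side *heavy*, *exponential* or *light* according as this limit is zero, finite and positive, or infinite. Heavy sides are concave and light sides are convex.

Fix $1/p<\theta<\beta<1$. On a light side, $|h|e^{-\theta\phi}$ is integrable by Hölder's inequality, and $e^{\beta\phi(y)+R|y|}$ is $\mu$-integrable for every $R$. If both sides are light, lemma 4.1 applied to $\beta\phi$ concludes. We therefore assume that the left side is not light.

For $n\in\mathbb Z$, put $w_n=\min_{[n,n+1]}w$ and $H_n=\int_n^{n+1}|h|$. Let $\mathcal B\supset L^p(w)$ be the space with norm $\|h\|=(\sum w_nH_n^p)^{1/p}$. We have $\mu([n,n+1])\le Cw_n$. For $h\in\mathcal B$, we have $\sum w_nH_n\le C\|h\|$, and $\int|h|e^{-\theta\phi}\le C\|h\|$ on a light side, by (4.1). It follows that $|h|\star\mu$ is locally integrable. Let $\mathcal H=\{h\in\mathcal B:h\star\mu=0\}$.

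**Step 2: truncation of heavy tails.** For large $\lambda$, write $\mu=\mu_\lambda+\mu^\lambda$, where $\mu^\lambda$ is the restriction of $\mu$ to the part of $\{\phi>\lambda\}$ lying on heavy sides. Put $K_\lambda h=h\star\mu^\lambda$. We claim that, on $\mathcal B$,

$$\|K_\lambda\|\le Ce^{-c\lambda}.\tag{4.5}$$

The argument for one side does not use the type of the other, so consider a heavy right side, with $\phi(R)=\lambda$. It suffices to bound on $\ell^p$ the matrix with entries $w(j)(w_n/w_m)^{1/p}$, where $j=m-n\ge R-1$. Let $\varsigma=p(\phi(j)-\phi(j/q))/j$ be the mean slope of $\phi$ on $[j/q,j]$.

- If $m<0$, the entry is at most $w(j)\le w(j/q)$.
- If $n\ge j/q$, concavity gives $\phi(m)-\phi(n)\le\varsigma j$. The entry is at most $Cw(j/q)$.
- If $m\ge0$ and $n<j/q$, concavity gives $\phi(m)\le\phi(j)+\varsigma j/q$. The entry is at most $Cw_n^{1/p}w(j/q)^{1/q}$, and $j\ge m/2$.

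Young's inequality for the first two cases and Hölder's for the third bound the norm by

$$C\sum_{j\ge R-1}w(j/q)+C\Big(\sum_{m\ge0}w\big(\max(m/2,R-1)/q\big)\Big)^{1/q}.$$

This proves (4.5), because $\int w^{1-c}<\infty$ and $\phi(R/q)\ge\lambda/q$. By Fubini's theorem, $K_\lambda\mathcal H\subset\mathcal H$.

Put $\sigma_\pm=\phi_\pm'(\phi_\pm^{-1}(\lambda))$ on a heavy side and $\sigma_\pm=\alpha_\pm$ on an exponential side. If the right side is light, $\sigma_+$ is any fixed positive number, on which the constants may depend. The strips $\Sigma_\lambda=\{-\beta\sigma_-<s<\beta\sigma_+\}$ contain the imaginary axis and are nonincreasing in $\lambda$. Define

$$I_h(y,z)=\int_0^yh(x)e^{-zx}dx,\qquad M_\lambda(z)=\int e^{zy}\mu_\lambda(dy),\qquad N_{\lambda,h}(z)=\int e^{zy}I_h(y,z)\mu_\lambda(dy).$$

On $\Sigma_\lambda$, for large $\lambda'\le\lambda$,

$$|M_\lambda|\le C_1,\qquad|M_\lambda-M_{\lambda'}|\le Ce^{-c\lambda'},\qquad|N_{\lambda,h}|\le e^{C\lambda}\|h\|.\tag{4.6}$$

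Indeed, on a heavy right side, concavity gives $e^{\beta\sigma_+y}w(y)\le w((1-\beta)y)$ for $0<y\le R$. Also $R\le Ce^\lambda$, so $\int_0^R|h|\le Ce^{2\lambda}\|h\|$. An exponential or light side contributes bounded amounts that do not depend on $\lambda$.

**Step 3: the transform.** Let $h\in\mathcal H$, and define $N_h$ like $N_{\lambda,h}$ with $\mu$ in place of $\mu_\lambda$. Exchanging the two integrals and using (4.3) gives

$$|N_h(z)|\le C\sum_nw_nH_n\tag{4.7}$$

for $-\alpha_-<s<\alpha_+$, locally uniformly in $s$, with absolute convergence. Set

$$Q_h(z)=\begin{cases}I_h(+\infty,z)&\text{if }s>\alpha_+/p,\\ I_h(-\infty,z)&\text{if }s<-\alpha_-/p,\\ N_h(z)/M(z)&\text{if }-\alpha_-<s<\alpha_+.\end{cases}$$

Some of these regions may be empty. In the third, for all real $a,b$,

$$N_h(z)-M(z)I_h(a,z)=\int e^{zy}\int_a^{y+b}h(x)e^{-zx}dx\,\mu(dy).\tag{4.8}$$

This is clear for $b=0$, and a general $b$ adds $\int_0^be^{-zx}(h\star\mu)(x)dx=0$. Each of the three formulas therefore satisfies

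$$Q_{h(\cdot+a)}(z)=e^{az}\big(Q_h(z)-I_h(a,z)\big).\tag{4.9}$$

For the first two this is a change of variable, and for the third take $b=a$ in (4.8).

Integrating (4.9) against $\mu(da)$ shows that the definitions agree where they overlap. Integrating it against $\mu_\lambda$ in the first two regions, and against $\mu^\lambda$ in the third, gives
$$M_\lambda Q_h=N_{\lambda,h}-Q_{K_\lambda h}$$
at their points in $\Sigma_\lambda$. Away from the zeros of $M$, $h\mapsto Q_h(z)$ is a bounded functional. We may thus iterate and obtain

$$Q_h=\sum_{n\ge0}(-1)^nM_\lambda^{-n-1}N_{\lambda,K_\lambda^nh}\quad\text{on }G_\lambda=\{z\in\Sigma_\lambda:|M_\lambda|>2\|K_\lambda\|\}.$$

The series is analytic on all of $G_\lambda$. By (4.4) and (4.5), each point of the imaginary axis belongs to some $G_\lambda$. The three regions cover the rest of the plane, so $Q_h$ is meromorphic on $\mathbb C$. Moreover,

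$$|Q_h|\le e^{C\lambda}\|h\|/|M_\lambda|\quad\text{on }G_\lambda.\tag{4.10}$$

On each side that is not light,

$$|Q_h(z)|\le e^{C\lambda}\|h\|\quad\text{for }\pm s\ge\theta\sigma_\pm.\tag{4.11}$$

This is immediate on an exponential side. On a heavy side, use $\phi_\pm(x)\le\lambda+\sigma_\pm x$, which also implies $e^{-\lambda}/\sigma_\pm\le\int w$.

**Step 4: $Q_h$ is entire.** By (4.4), a pole $z_0$ must have real part $\pm\alpha_\pm/p$ on an exponential side. The type of the other side again plays no role, so suppose that $\operatorname{Re}z_0=\alpha_+/p$.

Let $j$ be the order of vanishing of $N_h$ at $z_0$, which is smaller than that of $M$. By (4.9), $N^{(j)}_{h(\cdot+a)}(z_0)=e^{az_0}N_h^{(j)}(z_0)$. Cauchy's inequality and (4.7) give, for integers $a\ge0$,

$$|e^{az_0}|\le C\sum_nw_nH_{n+a}.$$

The terms with $n+a<0$ sum to at most $\sum w_mH_m$. For the others, $w_a^{1/p}\le Ce^{\theta\alpha_+n^+}w_{n+a}^{1/p}$, and $\sum_nw_ne^{\theta\alpha_+n^+}<\infty$. Young's inequality yields $\sum_{a\ge0}w_a|e^{az_0}|^p<\infty$. Thus $e^{z_0x}\in L^p(w)$, contrary to (4.4).

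From now on, $h$ is fixed with $\|h\|\le1$, and $u=\log|Q_h|$.

**Step 5: no light side.** We compare how fast $M$ can decay vertically with how fast an unbounded $Q_h$ must grow. Take $A>2C_H$ large and put $\lambda_k=A^k$. Let $b_k$ be the value of $\sigma_-+\sigma_+$ at $\lambda_k$. Let $c$ be valid in both (4.5) and (4.6), and let $k_0$ be large.

We construct points $z_k$, $k\ge k_0$, on the middle line of $\Sigma_{\lambda_k}$, with
$$|M_{\lambda_k}(z_k)|\ge C_1e^{-c\lambda_k/A}.$$
For $z_{k_0}$ take the real point. Given $z_k$, apply lemma 4.2 to $M_{\lambda_k}/C_1$ with $\Delta=\beta b_k\log(A/2C_H)/\pi$. It gives a cross-section on which $|M_{\lambda_k}|\ge C_1e^{-c\lambda_k/2}$. By (4.6), we can take $z_{k+1}$ on this cross-section.

By (4.5), the cross-section and its complex conjugate lie in $G_{\lambda_k}$. Now (4.10), (4.11) and the maximum principle show that, with $C_0$ independent of $k$,

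$$u(z)\le C_0\lambda_k\quad\text{for }|t|\le\frac\beta\pi\log\frac A{2C_H}\sum_{j=k_0}^kb_j.\tag{4.12}$$

By (4.11), the same bound holds outside a vertical strip of width $\theta b_k$.

Suppose that $u$ is unbounded above. We follow the iteration of Domar (1958). If $u(\zeta_k)\ge2C_0\lambda_k$, then $\zeta_k$ lies in that strip. Cut the strip at distance $\Delta$ above and below $\zeta_k$. The two cuts have harmonic measure at most $C_2e^{-\pi\Delta/(\theta b_k)}$ at $\zeta_k$, with $C_2\ge1$ absolute. For $\Delta=\theta b_k\log(2C_2A)/\pi$, they therefore contain a point $\zeta_{k+1}$ with $u(\zeta_{k+1})\ge2C_0\lambda_{k+1}$.

Starting at $k_0$, we obtain points with bounded real parts and

$$|\operatorname{Im}\zeta_k|\le C+\frac\theta\pi\log(2C_2A)\sum_{j=k_0}^{k-1}b_j.$$

Since $u$ is locally bounded above, $\sum b_j=\infty$. For $A$ large, $\theta\log(2C_2A)<\beta\log(A/2C_H)$, which contradicts (4.12).

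Hence $Q_h$ is constant. It tends to zero along the real axis, so the Laplace transforms of both halves of $h$ vanish, and $h=0$.

**Step 6: a light right side.** By (4.4), $M$ has no zero in $\{s>0\}$. We replace $\mu$ by a kernel to which lemma 4.1 applies.

*(a) Vertical growth.* For all $S,\rho>0$,

$$u(z)\le Ce^{\rho|t|}\quad\text{for }s\le S.\tag{4.13}$$

Choose $\sigma_+$ with $\beta\sigma_+>\max(S,\pi/\rho)$. Given $T\ge0$, apply lemma 4.2 from the real midpoint of $\Sigma_\lambda$. It gives a cross-section at a height in $[T,T+C]$ on which $\log|M_\lambda|\ge-Ce^{\rho T}$, with $C$ independent of $\lambda$.

Take for $\lambda$ a large multiple of $e^{\rho T}$. By (4.5), (4.10) and (4.11), $u\le Ce^{\rho T}$ on this cross-section, on its conjugate, and for $s\le-\theta\sigma_-$. On the line $s=S$, (4.13) follows from (4.7) and Harnack's inequality for $C-\log|M|$ in the strip $0<s<\beta\sigma_+$. The maximum principle gives (4.13).

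*(b) Approximation on the right.* For $\vartheta\in\{\theta,\beta\}$, put $\kappa_\vartheta(s)=\sup_{x\ge0}(sx-\vartheta\phi(x))$. Let $a=a(s)$ attain $\kappa_\theta(s)$. Both $a(s)$ and $\kappa_\theta(s)/s$ tend to infinity with $s$. For a small fixed $\gamma>0$, we claim that

$$|M(z)|\,|Q_h(z)-I_h(a,z)|\le Ce^{-\gamma\kappa_\theta(s)}\quad\text{for }s\ge1.\tag{4.14}$$

Use (4.8) with $b=\gamma a$. The convex function $\theta\phi(x)-sx$ on $[0,\infty)$ is smallest at $a$. So when $y+b\ge0$, the integrand with respect to $\mu$ is bounded by

$$Ce^{\theta\phi(y+b)-sb}\le C\exp\big(\theta\phi(y^+/(1-\gamma))-\gamma\kappa_\theta(s)\big).$$

By (4.1), its integral is at most $Ce^{-\gamma\kappa_\theta(s)}$ for small $\gamma$. When $y+b<0$, the integrand is bounded by

$$e^{-sb}\Big(C+\int_{y+b}^0|h(x)|e^{-(x-y-b)}dx\Big).$$

By (4.3) and the monotonicity of $w$, the bracket has $\mu$-integral at most $C+C\sum w_nH_n$. Since $sb\ge\gamma\kappa_\theta(s)$, (4.14) follows.

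*(c) The new kernel.* Put $s_0=\alpha_-+1$ and $s_1=s_0+3$. Take $\eta\in(0,\gamma)$ small, and $R>s_1$ with $(R+s_1)/(R-s_1)\le1+\eta$. For $s\ge0$, we have $\log|M(\zeta)|\le\kappa_\beta(s)+C$ whenever $0<\operatorname{Re}\zeta\le s+R$. Harnack's inequality in the disc of radius $R$ around $z$ gives

$$|M(z+s_1)|^{1+\eta}\le C|M(z)|e^{\eta\kappa_\beta(s)}\quad\text{for }s>R.\tag{4.15}$$

The function $\Psi(z)=M(z+s_1)^{1+\eta}(z+s_1)^{-2}$ is analytic and has no zero for $s>-s_1$. It is the Laplace transform of $\psi(y)=(2\pi)^{-1}\int\Psi(z)e^{-zy}dt$.

Fix $\theta<\theta_1<\theta_2<\beta$. Take $s=-s_0-2$ for $y<0$, and optimize over $s\ge0$ for $y>0$. By (4.1), if $\eta$ is small enough,

$$|\psi(y)|\le Ce^{-(s_0+2)|y|}\quad(y<0),\qquad|\psi(y)|\le Ce^{-\beta\phi(y/(1+\eta))}\le Ce^{-\theta_2\phi(y)}\quad(y>0).$$

Let $S>R$. By (4.7) and (4.15), $M(z+s_1)^{1+\eta}Q_h(z)$ is bounded on the lines $s=-s_0$ and $s=S$. By (4.13) and the Phragmén–Lindelöf theorem, it is bounded between them. We can therefore move the integral of $\Psi Q_he^{zv}$ from one line to the other.

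Represent $\psi(x-v)$ on $s=-s_0$ for $x<0$, and on $s=S$ for $x>0$. This gives

$$\int_{-\infty}^{a(S)}h(x)\psi(x-v)dx=\frac1{2\pi}\int_{s=S}\Psi(z)\big(I_h(a(S),z)-Q_h(z)\big)e^{zv}dt.$$

By (4.14), (4.15) and $\kappa_\beta\le\kappa_\theta$, the right side is $O(e^{S|v|-(\gamma-\eta)\kappa_\theta(S)})$. It tends to zero as $S\to\infty$, so $h\star\psi=0$.

Finally, apply lemma 4.1 to $\psi(y)dy$ and the moderate function equal to $(s_0+1)|y|$ on the left and $\theta_1\phi(y)$ on the right. It gives $h=0$. ∎

### 4.3 Theorem 2.2

The negative statements follow from the exponential functions of section 2, because $\mathcal S_p(X)$ decreases with $p$.

**Parts 1 and 2.** Let $h(X)\in L^p$. By B2, B3 and Hölder's inequality, $\int|h|e^{-\theta\phi}<\infty$ for every $\theta>1/p$.

In part 1, take $p^*<r<p$ and $1/p<\beta<1/r$. By B3, $\mathbb Ee^{\beta'\phi(X)}<\infty$ for all $\beta'<1$. Conditioning on $V$ and using (4.1) gives $\int e^{\beta\phi}d\mu<\infty$. If $s'x-\beta\phi(x)$ is bounded above, then $z\in\mathcal S_r(X)$, since $r\beta<1$, and so $M(z)\ne0$. Lemma 4.1 applied to $\beta\phi$ concludes.

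In part 2, $\mathcal S_1(X)=\mathbb C^d$, and the lemma applies directly to $\beta\phi$.

**Part 3.** We adapt Wiener's local division, in an algebra of the kind used by Chover et al. (1973). Hats now denote Fourier transforms. Assume that $\hat\mu$ has no real zero, $\int|h|w<\infty$ and $h\star\mu=0$.

Let $\mathcal A$ be the space with norm $\operatorname{ess\,sup}|k|/w$. By B4, $w*w\le Cw$ and $\mu*w\le Cw$. By Fubini's theorem, $\mathcal I=\{k\in\mathcal A:h\star k=0\}$ is an ideal containing $\mathcal A*\mu$. Split $\mu=\mu_R+\mu^R$ at $|y|=R$, and let $K$ be convolution with $\mu^R$ on $\mathcal A$. Since $\mu^R*w\le Cw^{R-1}*w$, B4 gives $\|K^2\|\to0$ as $R\to\infty$.

Following Ingham (1934), define

$$k(x)=\prod_{j\ge j_0}\prod_{i=1}^d\Big(\frac{\sin a_jx_i}{a_jx_i}\Big)^{n_j},\qquad a_j=e\sqrt d\,2^{-j},\quad n_j=\lceil-\log w_0(2^{j+2})\rceil.$$

By B4, $r=\sqrt d\sum_{j\ge j_0}n_ja_j$ is arbitrarily small for large $j_0$. We have $k(0)=1$ and $|k(x+iy)|\le Cw(2x)e^{r|y|}$, and $\hat k$ is supported in $\{|t|\le r\}$. Since $\log w(x)=o(|x|)$, it follows that $|k(x+\zeta)|\le Cw(x)e^{2r|\zeta|}$ for complex $\zeta$. Cauchy's inequalities then give $|\partial^\alpha k|\le C(e^2r)^{|\alpha|}w$.

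Fix $T>2$ and $\delta>0$ with $|\hat\mu|\ge4\delta$ on $\{|t|\le T\}$. Choose $R$ so that $\mu^R$ has mass at most $\delta$ and $\|K^n\|\le C\delta^n$. The entire function $\hat\mu_R$ has modulus at least $2\delta$ on a polydisc of fixed radius $r_0$ around each real $t_0$ with $|t_0|\le T$.

Take $r\le\min(1,r_0/2e^2)$. Expanding $\hat\mu_R^{-n-1}$ in a power series at $t_0$ shows that $\hat k(\cdot-t_0)\hat\mu_R^{-n-1}=\hat k_n$, with $\|k_n\|\le C(2\delta)^{-n}$. Hence $\tau=\sum_n(-K)^nk_n$ belongs to $\mathcal A$, and $\tau*\mu=e^{-it_0'x}k$ belongs to $\mathcal I$.

Integrating over $|t_0|\le T$ gives an element of $\mathcal I$ whose transform is a nonzero constant on $\{|t|\le T-1\}$. As $T$ is arbitrary, $\mathcal I$ contains every element of $\mathcal A$ with a compactly supported transform. In particular, for one fixed $k$, it contains $e^{-it'x}k$ for all $t$. The integrable function $hk$ thus has zero Fourier transform. Since $k\ne0$ a.e., $h=0$. ∎

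### 4.4 Proposition 2.3

**Part 1.** The use of very sparse atoms is inspired by the counterexample of Grzywny and Kwaśnicki (2023). Let $\varepsilon=J+\xi$, with $J,\xi$ independent. Here $\xi$ has density $e^{-|y|}/2$, and $\mathbb P(J=y_k)=c_k$, with $c_0=3/4$ and $c_k=2^{-k-2}$ for $k\ge1$. The integers $y_0=0$ and $y_k\ge k^2$ are chosen below. The series $\sum c_ke^{zy_k}$ diverges for $s>0$ and has modulus at least $1/2$ for $s\le0$. The transform of $\xi$ has no zero, so $(N_1)$ holds.

List the pairs of nonnegative integers $(i,k)$ with $i\ne k$ or $i=k=0$ as $(i_j,k_j)_{j\ge1}$, in nondecreasing order of $l_j=\max(i_j,k_j)$. Then $l_j<j$. Put $a_0=1$, $x_0=0$ and

$$a_j=-a_{i_j}c_{k_j}/c_j,\qquad x_j=x_{i_j}-y_{k_j}+y_j.$$

The $a_j$ do not depend on the $y_k$. As $j\mapsto l_j$ is finite-to-one, there is an increasing sequence $D_l$ with $\mathbb P(|V+\xi|\ge D_{l_j}-1)\le(2+|a_j|)^{-j}$.

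If $i\ne k$ and $l=\max(i,k)$, then $x_i-y_k$ equals $\pm y_l$ plus a combination of $y_1,\dots,y_{l-1}$. Also $x_j-y_j=x_{i_j}-y_{k_j}$. We can therefore choose the $y_l$ inductively so that the $x_j$ are distinct and $|x_j-y_k|\ge D_{l_j}$ for all $j\ge2$ and $k\ge0$.

Let $\chi\ne0$ be smooth and supported in $(-1/2,1/2)$, and put $h(x)=\sum_ja_j(\chi-\chi'')(x-x_j)$. For every $p$,
$$0<\mathbb E|h(X)|^p\le C+C\sum_j|a_j|^p(2+|a_j|)^{-j}<\infty.$$
Since $\mathbb E(\chi-\chi'')(x+\xi)=\chi(x)$,

$$\mathbb E[h(X)|Z]=\sum_{i,k}a_ic_k\,\chi(V+y_k-x_i),$$

with absolute convergence almost surely. The term $(j,j)$ cancels the term $(i_j,k_j)$, so the sum is zero.

**Part 2.** Let $\varepsilon$ have two independent components with density proportional to $e^{-y}$ on $[0,1]$. Let $f_V(v)\propto e^{-p|v|}(1+|v|)^{-5/4}$. Then $f_X$ is comparable to $f_V$, and B1–B3 hold.

Every zero of $M$ has $|s|\ge1$, and no such point lies in $\mathcal S_p(X)$. Indeed, after rotating $s$ onto the first axis, the relevant integral over $\{x_2^2\le x_1\}$ is at least $c\int_1^\infty x_1^{1/2-5/4}dx_1=\infty$. Thus $(N_p)$ holds. Yet
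$$h(x)=e^{x_1}\cos(2\pi x_1)1_{\{|x_2|\le1\}}$$
satisfies $h\star\mu=0$ and $0<\mathbb E|h(X)|^p<\infty$. ∎

### 4.5 Proposition 3.1

A square integrable $\tilde g$ satisfies $\mathbb E[Y-\tilde g(X)|Z]=0$ exactly when $\mathbb E[(\tilde g-g)(X)|Z]=0$. Identification is therefore $L^2$-completeness, and theorem 2.1 applies. The last claim follows from $\mathbb Ee^{zX}=M(z)\,\mathbb Ee^{zV}$ on $\mathcal S_2(X)$. ∎
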